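# Sparsity and its Failure for Discrete Total Variation Regularisation on Infinite Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Tikhonov regularisation with discrete total variation on an infinite grid actually has sparse minimisers. For the first order isotropic functional on $\mathbb Z^d$, $d\ge2$, it does, for all bounded operators and all data. For the denoising of finitely supported data on $\mathbb Z$, sparsity holds for the orders one and two, but can fail for every higher order: a single impulse then produces infinitely many knots, whatever the regularisation parameter. In this one-dimensional setting we show that every non-sparse tail is asymptotically self-similar. Its knots form groups of alternating sign whose positions grow geometrically, and the limiting ratio solves an explicit equation that depends only on the order. For order three, the ratio is always $\frac12\bigl(1+\sqrt3+\sqrt{2\sqrt3}\bigr)\approx2.2966$.

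## 1 Introduction

Consider the Tikhonov functional

$$\mathcal T(u)=\|Au-y\|^2+\alpha\mathcal R(u)$$

on a space of square summable sequences. If $\mathcal R$ is the $\ell^1$-norm, then every minimiser is finitely supported, because its sub-gradients are square summable and have modulus one on its support.

Grasmair [4] has extended the linear convergence rates known for this method to functionals $\mathcal R=\mathcal S\circ L$, where $\mathcal S$ is of $\ell^1$-type. Among his applications is discrete total variation, possibly of higher order, and he allows the grid to be infinite. He points out that the inclusion

$$\partial\mathcal R(u)\supset L^*\partial\mathcal S(Lu) \tag{1}$$

may be strict, and formulates the source condition with the smaller set, which is empty unless $Lu$ is finitely supported. For a regularised solution, however, one only knows that the larger set is non-empty. Thus the argument for sparsity is lost, and one may ask whether discrete total variation yields sparse solutions at all.

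We show that the answer depends on the order. For the first order isotropic functional on $\mathbb Z^d$, $d\ge2$, all minimisers are finitely supported. For the order $k$ we study denoising on $\mathbb Z$ with finitely supported data. The minimisers are finitely supported if $k\le2$. If $k\ge3$, then every non-zero minimiser has infinitely many non-zero $k$-th differences, or *knots*, as soon as $\alpha$ is large. For a single impulse this holds for all $\alpha>0$. Such a tail decays like $\alpha n^{-k}$, and its asymptotic shape belongs, up to sign and dilation, to a finite list that depends only on $k$.

One-dimensional higher order denoising is also known as trend filtering [5, 10]. Its solutions are splines, and their description by a dual contact problem is well known [7, 9]. Representer theorems such as [11] bound the number of knots by the number of measurements, which is infinite here. For continuous first order total variation, the support of solutions has been studied through level sets [2]; this relies on the coarea formula, which fails for the isotropic discretisation.

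The closest relatives of our tails are the chattering extremals of optimal control [3, 8, 12], whose switching points accumulate geometrically at a finite time. Our convergence proof uses the sign counting functional, and the idea of comparing a trajectory with its own shifts, from the work of Mallet-Paret and Smith on cyclic feedback systems [6]. For splines, this count is a form of the Budan–Fourier theorem [1]. The results of [6] do not apply directly, as our equation is discrete and its feedback is an obstacle condition. To our knowledge, neither the threshold between the orders two and three nor the description of the tails has been obtained before.

Section 2 treats the first order case (Theorem 2.1). Section 3 provides decay estimates for higher orders. In Section 4 we prove the failure of sparsity (Theorem 4.4) and its counterpart on finite grids (Corollary 4.5). Section 5 contains the result on self-similarity (Theorem 5.5), from which the sparsity for order two follows.

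## 2 First Order Total Variation

For $u\in\ell^2(\mathbb Z^d)$ let $D_iu(z)=u(z+e_i)-u(z)$ and $\nabla u=(D_1u,\dots,D_du)$. Define $\mathcal R(u)=\sum_z|\nabla u(z)|$ with the Euclidean norm. For $d=2$ this is the functional of [4, Section 7] on the whole lattice.

**Theorem 2.1.** *Let $d\ge2$ and $\xi\in\partial\mathcal R(u)$. If $F\subset\mathbb Z^d$ is a finite set with $\|\xi\|_{\ell^2(\mathbb Z^d\setminus F)}\le1/(4\sqrt d)$, then*

$$\#\operatorname{supp}u\le16d\Bigl(\sum_{z\in F}|\xi(z)|\Bigr)^2 .$$

*In particular, for every bounded linear operator $A$, every minimiser of $\mathcal T$ is finitely supported.*

*Proof.* For $s>0$ let $f=\min\{|u|,s\}$, and let $g$ be the truncation of $u$ to $[-2s,2s]$. Since $|\nabla g|\le|\nabla u|$, the function $\varepsilon\mapsto\mathcal R(u+\varepsilon g)$ is differentiable at zero by dominated convergence. Hence

$$\langle\xi,g\rangle=\sum_{\nabla u(z)\ne0}\frac{\nabla u(z)\cdot\nabla g(z)}{|\nabla u(z)|}.$$

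All products $D_iu\,D_ig$ are non-negative. Assume that $|u(z)|<s$, and choose $j$ with $|D_ju(z)|$ maximal. Then $|D_ju(z)|\ge|\nabla u(z)|/\sqrt d$ and

$$|D_jg(z)|\ge\min\{|D_ju(z)|,s\}\ge\max_i(D_if(z))^+ .$$

If $|u(z)|\ge s$, then $(D_if(z))^+=0$ for all $i$. Consequently $\sum_z(D_if)^+\le\sqrt d\,\langle\xi,g\rangle$ for every $i$.

On each line parallel to $e_i$, the maximum of $f$ is at most the sum of $(D_if)^+$ along that line. The Loomis–Whitney inequality and the bound $|g|\le2f$ therefore give

$$\|f\|_2\le\|f\|_{d/(d-1)}\le\prod_i\Bigl(\sum_z(D_if)^+\Bigr)^{1/d}\le2\sqrt d\sum_z|\xi|f\le2\sqrt d\,s\sum_F|\xi|+\tfrac12\|f\|_2 .$$

Dividing by $s$ and letting $s\to0$ proves the estimate. At a minimiser of $\mathcal T$, the set $\partial\mathcal R(u)$ is non-empty by the sum rule. □

**Remark 2.2.** For $d=1$ the data have to be restricted. Indeed, $u_n=2^{-|n|}$ has the sub-gradient $2e_0$, and thus solves the denoising problem with the data $u+\alpha e_0$. We therefore turn to finitely supported data. ■

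## 3 Higher Order Total Variation

For sequences on $\mathbb Z$ write $(Du)_n=u_{n+1}-u_n$ and $(D^*u)_n=u_{n-1}-u_n$.

**Assumption 3.1.**

1. We have $k\ge2$ and $\alpha>0$, and $y$ is supported in $\{1,\dots,\ell\}$.
2. The grid is either $I=\mathbb Z$, in which case we write $N=\infty$, or $I=\{\ell+1-N,\dots,N\}$ with $N\ge\ell+k$. We set $I'=\{n\in I:n+k\in I\}$.
3. The sequence $u$, extended by zero, is the unique minimiser in $\ell^2(I)$ of $\|u-y\|^2+\alpha\mathcal R(u)$, where $\mathcal R(u)=\sum_{n\in I'}|(D^ku)_n|$. ■

This assumption is in force for the rest of the paper. A *knot* is an index $n\in I'$ with $(D^ku)_n\ne0$, and its *sign* is that of $(D^ku)_n$. For $N=\infty$, there are finitely many knots if and only if $u$ is finitely supported, since no non-zero polynomial is square summable on a half-line.

We mostly study the right half of the grid. The left half is covered by the reflection $n\mapsto\ell+1-n$, which moves a knot at $n$ to $\ell+1-k-n$. The letter $C$ denotes constants that depend only on $k$, $\ell$ and $\|y\|/\alpha$. Moreover,

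$$\mu:=\frac2\alpha D^ku,\qquad\sigma:=(-1)^{k+1}.$$

**Lemma 3.2.** *There exists $\omega\colon\mathbb Z\to[-1,1]$ that vanishes outside $I'$, equals $\operatorname{sgn}\mu_n$ at every knot $n$, and satisfies $y-u=\frac\alpha2D^{*k}\omega$. In particular,*

$$(D^{2k}\omega)_n=\sigma\mu_{n+k}\qquad\text{for }n>\ell-k. \tag{2}$$

*Proof.* For finitely supported $z$ on $I'$, let $P(z)$ be the directional derivative of the $\ell^1(I')$-norm at $D^ku$. Minimality gives $\frac2\alpha\langle y-u,h\rangle\le P(D^kh)$ for all finitely supported $h$ on $I$. By the Hahn–Banach theorem, the left hand side equals $\langle\omega,D^kh\rangle$ for some linear functional $\omega\le P$. This is the first claim. Applying $D^k$ gives (2). □

We will use the following interpolation inequality. If $0\le i<r\le L$, then

$$|(D^i\omega)_n|\le C_r\Bigl(L^{-i}+L^{r-1-i}\sum_{m=n}^{n+L}|(D^r\omega)_m|\Bigr). \tag{3}$$

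Indeed, on $\{n,\dots,n+L\}$ the sequence $\omega$ differs from its Newton polynomial of degree $r-1$ at $n$ by at most $L^{r-1}\sum_m|(D^r\omega)_m|$. A polynomial of this degree that is bounded there by $B$ has $i$-th differences at most $C_rBL^{-i}$.

**Lemma 3.3.** *For all integers $t\ge1$,*

$$\sum_{t\le n\le N-k}|\mu_n|\le Ct^{1-2k}\qquad\text{and}\qquad|(D\omega)_t|\le C/t .$$

*If $N=\infty$, then $|(D^i\omega)_t|\le Ct^{-i}$ for $0\le i\le2k-1$.*

*Proof.* Let $v=D^{*k}\omega$ and $E(t)=\sum_{n\ge t}(v_n^2+\omega_n\mu_n)$. All terms are non-negative, and comparison of $u$ with zero gives $E(t)\le4\|y\|^2/\alpha^2$.

Choose a smooth non-decreasing function $\chi$ that is zero on $(-\infty,4/3]$ and one on $[5/3,\infty)$. For large $t$ and $T\ge2t$ set $\zeta_n=\chi(n/t)-\chi(n/T)$. Since $\mu=-D^kv$ on the support of $\zeta$,

$$\sum_n\zeta_n(v_n^2+\omega_n\mu_n)=\sum_nv_n\bigl(\zeta v-D^{*k}(\zeta\omega)\bigr)_n .$$

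By the Leibniz rule, the last bracket is supported in $[t,2t]\cup[T,2T]$. On the first interval it is bounded by $C\sum_{i<k}t^{i-k}\sup_{m\ge t}|(D^i\omega)_m|$. We apply (3) with $r=k$ and $L=\lceil\varepsilon t\rceil$, together with the Cauchy–Schwarz inequality. The contribution of the first interval is then at most

$$C_\varepsilon t^{1/2-k}E(t)^{1/2}+C\varepsilon^{1/2}E(t).$$

The corresponding bound for the second interval tends to zero as $T\to\infty$. With a small fixed $\varepsilon$ we obtain, for large $t$,

$$E(2t)\le2^{-2k}E(t)+Ct^{1-2k}.$$

Iteration gives $E(t)\le Ct^{1-2k}$. The bounds on the differences follow from (3) with $L$ comparable to $t$, taking $r=k$ and $r=2k$, respectively. □

## 4 Propagation of Knots

We now show that a single change of sign beyond the data forces infinitely many more.

**Lemma 4.1.** *Let $1\le T\le N-k$ be an integer, and let $\ell-k<n\le T$. Then*

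$$|(D\omega)_n+\sigma G_n|\le\frac CT,\qquad\text{where}\quad G_n:=\sum_{m=n+k}^{T-1}\binom{m-n+k-2}{2k-2}\mu_m .$$

*Proof.* We may assume that $T$ is large. For $n+k<T$ we have $(D^{2k-1}G)_n=-\mu_{n+k}$. By (2), the sequence $D\omega+\sigma G$ is therefore a polynomial of degree at most $2k-2$ on $\ell-k<n\le T$. Lemma 3.3 bounds it by $C/T$ at the integers in $[T/2,T]$. As the degree is fixed, the polynomial satisfies a bound of the same form on $[-T,T]$. □

**Lemma 4.2.** *Let $t'<t$ be consecutive knots of opposite signs with $t'\ge\ell+2-k$. Assume that $\max\{t,0\}<T\le N-k$ and that all knots in $(t',T)$ have the same sign. Then $T\le C(t-t')$.*

*Proof.* For $n\ge t'-1$, the sum $G_n$ only involves knots in $(t',T)$. Thus these numbers have a common weak sign, and $|G_n|$ is non-increasing.

Because $|\omega_{t'}|=1$, we have $(D\omega)_{t'-1}(D\omega)_{t'}\le0$. By Lemma 4.1, this is only possible if $|G_{t'}|\le C/T$. Hence $|(D\omega)_n|\le2C/T$ for $t'\le n<t$, and

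$$2=|\omega_t-\omega_{t'}|\le2C(t-t')/T .\qquad\square$$

Consider the knots $n\ge\ell+2-k$ in increasing order. We call a maximal run of equal sign a *block*, and denote the first knot of the $j$-th block by $t_j$.

**Proposition 4.3.** *Let $N=\infty$. Then one of the following holds.*

*(A) There is at most one block, and it is contained in a set of $k$ consecutive integers.*

*(B) There are infinitely many blocks, and $1+1/C\le t_{j+1}/t_j\le C$ for large $j$.*

*Proof.* Assume that there is exactly one block. Letting $T\to\infty$ in Lemma 4.1 shows that $\omega$ is monotone on $n>\ell-k$, and that $(D\omega)_n\ne0$ if there is a knot $m\ge n+k$. Since $\omega$ takes the same value at all knots of the block, their distances are smaller than $k$.

If there are at least two blocks, then Lemma 4.2 shows that each further block has a successor, and gives the upper bound in (B). The lower bound follows from $2=|\omega_{t_{j+1}}-\omega_{t_j}|\le C(t_{j+1}-t_j)/t_j$. □

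**Theorem 4.4.** *Let $k\ge3$, $N=\infty$, and $u\ne0$. Then $u$ has infinitely many knots in each of the following cases:*

1. *$\ell\le2k-4$, and $\alpha>0$ is arbitrary.*
2. *$\alpha>C_k\ell^{k-1/2}\|y\|$, where $C_k$ depends only on $k$.*
3. *$y_\ell\ne0$, $y_{\ell-1}/y_\ell<k$, and $\alpha$ is sufficiently small.*

*The condition $u\ne0$ holds for all $\alpha$ if $\sum_nn^iy_n\ne0$ for some $0\le i\le k-2$. In particular, a single impulse yields infinitely many knots for every $\alpha>0$.*

*Proof.* Assume that $u$ is finitely supported. Then (A) holds on both sides. Thus the knots $n\ge\ell+2-k$ have a common sign, and so do the knots $n\le-1$.

Applying $D$ to a non-zero finitely supported sequence increases its number of sign changes by at least one. Hence $u$ has $k+1$ knots of alternating signs, and at least $k-1$ of them lie in $\{0,\dots,\ell+1-k\}$. This requires $\ell\ge2k-3$ and excludes the first case.

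Since $k-1\ge2$, it also follows that $|(D\omega)_n|\ge2/\ell$ for some $n$. On the other hand, $\|D^k\omega\|_2\le2\|y\|/\alpha$. Thus (3) gives, with constants depending only on $k$,

$$2/\ell\le C/L+CL^{k-3/2}\|y\|/\alpha .$$

Choosing $L$ as a large multiple of $\ell$ excludes the second case.

In the third case, the numbers $(D^ky)_\ell=(-1)^ky_\ell$ and $(D^ky)_{\ell-1}=(-1)^k(y_{\ell-1}-ky_\ell)$ have opposite signs. Since $\|u-y\|_\infty\le2^{k-1}\alpha$, the same is true for $u$ if $\alpha$ is small. As $\ell-1\ge\ell+2-k$, this contradicts (A).

Finally, let $u=0$. Then the bounded sequence $\omega$ is polynomial, and hence constant, on both tails. Thus $y$ is a $(k-1)$-fold difference of a finitely supported sequence, and its moments up to order $k-2$ vanish. □

**Corollary 4.5.** *Fix $k$, $y$ and $\alpha$ such that the minimiser on $\mathbb Z$ has infinitely many knots. Let $S_N$ be the number of sign changes in the sequence of knots of the minimiser $u^N$ on the finite grid. Then there are $c_1,c_2>0$ such that*

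$$c_1\log N\le S_N\le c_2\log N\qquad\text{for large }N .$$

*Proof.* Every sign change contributes at least $2$ to $\sum_n|(D\omega)_n|$. Thus the upper bound follows from Lemma 3.3 and its reflection.

The minimal value on the finite grid is at most that on $\mathbb Z$. By Fatou's lemma and uniqueness, $u^N$ converges pointwise to the minimiser on $\mathbb Z$. We may assume that the latter satisfies (B). Then, for large $N$, two fixed indices beyond $\ell$ are knots of $u^N$ with opposite signs. By Lemma 4.2, every subsequent block starting at $t$ with $Ct<N$ is followed by one starting before $Ct$. This gives the lower bound. □

**Remark 4.6.** At the minimisers of Theorem 4.4, the right hand side of (1) is empty and the left hand side is not. This does not prevent linear convergence.

Let $u^\dagger$ be the indicator of $\{1,\dots,\ell\}$, let the noise be supported in this set with norm at most $\delta$, and let $\alpha\sim\delta$. The finitely supported source element $\operatorname{sgn}D^ku^\dagger$ and the Bregman estimate [4, Lemma 2.4] give $\|u-u^\dagger\|=O(\delta)$. They also bound the sum of $|D^ku|$ outside the knots of $u^\dagger$ by $O(\delta)$. Hence $\mathcal R(u-u^\dagger)=O(\delta)$. Nevertheless, for $k\ge3$ the proof of the third case shows that $u$ has infinitely many knots for all small $\delta$. ■

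## 5 Self-similarity of the Tails

Assume now that $N=\infty$ and that (B) holds, and set $p=2k-1$. Let $M$ be the centred cardinal B-spline of degree $p$, and define

$$W(t)=\sum_n\omega_nM(t-n).$$

Then $|W|\le1$, and by (2) we have $W^{(2k)}=\sigma\sum_n\mu_n\delta_n$ on $(\ell,\infty)$. The derivative $W^{(i)}$ is a local average of $D^i\omega$. Lemma 3.3 therefore gives

$$|W^{(i)}(t)|\le Ct^{-i}\quad(i\le p),\qquad W^{(i)}(n)=(D^i\omega)_n+O(n^{-i-1})\quad(i<p). \tag{4}$$

Let $\Omega$ be the set of all limits in $C^{p-1}_{\rm loc}(0,\infty)$ of $W(\lambda\,\cdot)$ along sequences $\lambda\to\infty$. This set is non-empty, compact, and invariant under dilations. Its elements satisfy the first estimate in (4).

If a limit has modulus less than one on a compact interval, then the approximating functions are eventually polynomials there, so all their derivatives converge. The same applies to convergent sequences within $\Omega$.

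We call $w\in C^{p-1}(0,\infty)$ a *chain* if there are increasing *contact points* $\tau_j$, $j\in\mathbb Z$, tending to $0$ and $\infty$ at the two ends, such that:

- $w(\tau_j)=(-1)^j$;
- $w$ is a monotone polynomial of degree at most $p$ on each $[\tau_j,\tau_{j+1}]$;
- the jump of $w^{(p)}$ at $\tau_j$ is a non-negative multiple of $\sigma w(\tau_j)$.

Note that $w'(\tau_j)=0$, and that negatives and dilates of chains are chains.

**Lemma 5.1.** *For large $j$, the sequence $\omega$ is monotone on $[t_j,t_{j+1}]$. Every $w\in\Omega$ is a chain, whose contact points are the limits of the rescaled blocks.*

*Proof.* Taking differences lowers the number of sign changes of a finite sequence by at most one. By (2), for $\ell<t_i<t_j$, the differences of $\omega$ on $[t_i,t_j]$ therefore change sign at most $j-i+2k-1$ times. The alternating values $\pm1$ account for $j-i-1$ changes. Each interval $[t_r,t_{r+1}]$ on which $\omega$ is not monotone adds two more. Thus there are at most $k$ such intervals beyond $\ell$.

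In particular, $\omega$ is eventually constant between the first and the last knot of each block. By (B), we may pass to a subsequence along which the rescaled end points of the blocks converge. The limit $w$ then alternates between possibly degenerate plateaus at $\pm1$, joined by monotone polynomials.

Suppose that a plateau starting at $\tau$ has positive length. Since $w\in C^{p-1}$, the preceding polynomial is $\pm1+c(t-\tau)^p$ with $c\ne0$. Its derivative does not vanish at its other end point, although $w$ has an extremum there. Thus all plateaus are points. The sign of the jumps is inherited from $W^{(2k)}$. □

Let $w$, $\tilde w$ be translates of chains, and let $\phi=w-\tilde w$ on the intersection $J$ of their domains. A point $t\in J$ is *regular* if $|w(t)|<1$, $|\tilde w(t)|<1$, and $\phi^{(i)}(t)\ne0$ for $0\le i\le p$. Its *index* is the number of sign changes in

$$\bigl(\phi(t),\phi'(t),\dots,\phi^{(p)}(t),\sigma\phi(t)\bigr). \tag{5}$$

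Regularity and the index are stable under the convergence described above.

**Lemma 5.2.** *Let $\phi\not\equiv0$. Then regular points accumulate at both ends of $J$, and the index is non-increasing on the set of regular points. It decreases strictly across $t_0$ in each of the following cases:*

*(a) $\phi(t_0)=\phi'(t_0)=\phi''(t_0)=0$.*

*(b) $\tilde w=-w$, $|w(t_0)|=1$, and $w''(t_0)=0$.*

*Proof.* We first show that $\phi$ vanishes on no interval. Otherwise $w$ and $\tilde w$ share a whole polynomial piece, ending at a contact point $\tau$. Their next pieces differ by $c(t-\tau)^p$. If $c\ne0$, we may assume that both increase and that $c>0$. Then $w$ reaches $1$ first, and at that point $\tilde w'<w'=0$, contradicting monotonicity. Hence $c=0$. The same argument works backwards, so $\phi\equiv0$.

Next, $\phi$ has a zero between any two consecutive contact points of either function, end points included. Its zeros thus accumulate at both ends of $J$. If $\phi^{(p)}$ vanished near one end, then $\phi$ would be a single polynomial there, and hence zero. Therefore pieces of exact degree $p$, and with them regular points, occur arbitrarily close to both ends.

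Denote the signs in (5) by $s_0,\dots,s_{p+1}$, counting zero as positive. They are locally constant outside a discrete set. We compare their values immediately before and after a point $t_0$, using two observations.

- If $s_i$ changes and $i<p$, then $\phi^{(i)}(t_0)=0$, and thus $s_i=s_{i+1}$ afterwards.
- Suppose that the end entries of a string of signs are unchanged, and that each changed entry afterwards agrees with its successor. Then the number of sign changes in the string does not increase, because afterwards it equals that of the subsequence of unchanged entries.

*Case 1: $\phi(t_0)\ne0$.* By the jump condition for chains, any jump of $\phi^{(p)}$ has the sign of $\sigma\phi(t_0)$. Thus a change of $s_p$ results in $s_p=s_{p+1}$. The second observation applies to the whole string.

In the other two cases, let $m$ be the least integer below $p$ with $\phi^{(m)}(t_0)\ne0$, or $m=p$ if there is none. Then $s_0,\dots,s_m$ alternate before $t_0$ and agree afterwards, so $m$ sign changes are lost.

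*Case 2: $\phi(t_0)=0$ and $|w(t_0)|<1$.* Here $m\ge1$, and $s_m$ and $s_p$ are unchanged. A gain can only come from the pair $s_p,s_{p+1}$. The total change is at most $1-m$.

*Case 3: $\phi(t_0)=0$ and $|w(t_0)|=1$.* Both functions have a contact point, so $m\ge2$. If $m=p$, at most one sign change is gained. Otherwise let $r\in\{m,\dots,p-1\}$ be maximal with $s_r$ unchanged. Nothing is gained in $s_m,\dots,s_r$. Afterwards $s_{r+1}=\dots=s_p$, so that $s_r,\dots,s_{p+1}$ has at most two sign changes. The total change is at most $2-m$.

This proves monotonicity, and also (a), where $m\ge3$.

In (b), let $m\ge3$ be the least positive integer with $w^{(m)}(t_0)\ne0$. We have $m<p$, because no piece of a chain has the form $\pm1+c(t-t_0)^p$. The string $s_0,\dots,s_m$ has at least $m-1$ sign changes before $t_0$ and at most one afterwards. As in Case 1, nothing is gained in $s_m,\dots,s_{p+1}$. □

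For $a>0$ we apply these notions to the pair $w$, $-w(a\,\cdot)$, whose difference is

$$\phi_a[w](t):=w(t)+w(at).$$

We call $a$ *resonant* if $\phi_a[w]\equiv0$ for some $w\in\Omega$. The value $a=1$ is not resonant.

**Lemma 5.3.** *If $a$ is not resonant, then there is an integer $\kappa(a)$ such that, for every $w\in\Omega$, the function $\phi_a[w]$ has index $\kappa(a)$ at all regular points.*

*Proof.* Let $\Phi(t)=W(t)+W(at)$. Call $t$ *$\varepsilon$-regular* if $|W(t)|,|W(at)|\le1-\varepsilon$ and $|t^i\Phi^{(i)}(t)|\ge\varepsilon$ for $0\le i\le p$. Its index is defined as in (5).

There exist $\varepsilon_0>0$ and $\Lambda>1$ such that $[t,\Lambda t]$ contains an $\varepsilon_0$-regular point for every large $t$. Otherwise rescaling would yield $w\in\Omega$ for which $\phi_a[w]$ has no regular point in $(1,\infty)$, contrary to Lemma 5.2.

Fix $\varepsilon\le\varepsilon_0$. If $t$ is large and $t<t'\le2\Lambda t$ are $\varepsilon$-regular, then the index at $t'$ is at most that at $t$. Otherwise rescaling would contradict the monotonicity in Lemma 5.2. Any two large $\varepsilon$-regular points can be joined by such steps. Hence the index is eventually non-increasing on these points, and thus eventually constant.

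This constant is independent of $\varepsilon$, since the sets of $\varepsilon$-regular points are nested. Finally, every regular point of $\phi_a[w]$, $w\in\Omega$, is a limit of rescaled $\varepsilon$-regular points for some $\varepsilon>0$. □

A chain is *self-similar with ratio* $q>1$ if $\tau_{j+1}=q\tau_j$ for all $j$ and $w(qt)=-w(t)$ for all $t$.

**Lemma 5.4.** *Let $K\subset\Omega$ be compact and invariant under dilations, and let $Q\subset(0,\infty)$ be a dense set containing $1$. Assume that, for all $w\in K$ and $a\in Q$, the function $\phi_a[w]$ is non-zero and has the same index $\kappa$ at all regular points. Then every $w\in K$ is self-similar, and $w''\ne0$ at its contact points.*

*Proof.* Taking $a=1$ and using Lemma 5.2(b) shows that $w''(\tau_j)\ne0$. Choose

$$a=\bigl|w''(\tau_0)/w''(\tau_1)\bigr|^{1/2},\qquad b=\tau_1-a\tau_0,\qquad\psi(t)=w(t)+w(at+b).$$

Then $\psi$, $\psi'$ and $\psi''$ vanish at $\tau_0$. If $\psi\equiv0$, the contact points of the two summands accumulate at the same left end point. Thus $b=0$, and $w$ is self-similar with ratio $a$.

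Suppose that $\psi\not\equiv0$. By Lemma 5.2(a), it has regular points with different indices. This persists under small changes of $a$ and $b$. We may therefore assume that $a\in Q$ and $b\ne0$, and it suffices to show that $\psi$ has regular points of index $\kappa$ arbitrarily close to both ends of its domain. This will contradict monotonicity.

Along a sequence $\lambda\to\infty$, the functions $\psi(\lambda\,\cdot)$ converge to $\phi_a[\hat w]$ for some $\hat w\in K$. This settles the right end.

For the left end, let first $b>0$. As $w$ is a polynomial immediately to the right of $b$, there is a sequence $\lambda\to0$ along which

$$\psi(\lambda\,\cdot)\to\hat w+w(b),\qquad\hat w\in K,$$

with all derivatives converging away from the contact points of $\hat w$. On a piece of exact degree $p$, the function $\hat w$ takes all values in $(-1,1)$. Hence $\phi_1[\hat w]=2\hat w$ has a regular point at which $\hat w+w(b)$ and $\hat w$ have the same sign. The corresponding points for $\psi$ are eventually regular with index $\kappa$. For $b<0$, the same argument applies at the end point $-b/a$, with the roles of the summands exchanged. □

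**Theorem 5.5.** *Let Assumption 3.1 hold with $N=\infty$, and assume that $u$ has infinitely many knots to the right of the data. Then $t_{j+1}/t_j$ converges to one of the finitely many roots $q>1$ of*

$$F_k(q):=\sum_{i=0}^{2k-2}\binom{2k-2}{i}\frac{(-1)^i}{1+q^{i+1}} .$$

*For large $j$, the $j$-th block consists of one knot or of two adjacent knots. Moreover, there is a unique self-similar chain $w_q$ with ratio $q$ and $w_q(1)=1$, and*

$$\omega_{t_j}\,t_j^k\,u_{\lfloor t_js\rfloor}\to\frac{\sigma\alpha}2\,w_q^{(k)}(s)\qquad\text{locally uniformly in }s>0. \tag{6}$$

*In particular, $\alpha^{-1}\limsup_{n\to\infty}n^k|u_n|$ is a positive finite number that depends only on $k$ and $q$.*

*Proof.* *Step 1: self-similar elements of $\Omega$.* Let $w$ be self-similar with ratio $q$ and $w(1)=1$. The jump of $w^{(p)}$ at $q^j$ is $(-1)^jq^{-jp}\beta$, where $\beta\ne0$ because $w$ is not a polynomial. Since $w^{(i)}(t)=O(t^{-i})$, repeated integration from infinity gives

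$$w'(t)=-\frac{\beta}{(p-1)!}\sum_{q^j>t}(-1)^jq^{-jp}(q^j-t)^{p-1}.$$

Together with $w(1)=1$ and $w(q)=-1$, this determines $w$ in terms of $q$. The condition $w'(1)=0$ reads

$$0=\sum_{j\ge1}(-1)^{j-1}q^{-j}(1-q^{-j})^{2k-2}=F_k(q).$$

The rational function $F_k$ behaves like $1/q$ at infinity, and so has finitely many roots.

*Step 2: resonances.* Assume that $w\in\Omega$ satisfies $\phi_a[w]\equiv0$ for some $a$. The dilations that map $w$ to $\pm w$ form a discrete group, whose generator $a_0>1$ satisfies $w(a_0t)=-w(t)$.

If $a$ is not an odd power of $a_0$, then $\phi_a[w]$ is non-zero and periodic in $\log t$. Its index, being monotone, is therefore independent of $t$. By the stability of regular points, this index is locally constant in $a$, and hence constant on $(1/a_0,a_0)$. It is also unchanged when $a$ is multiplied by $a_0^2$. Thus it has the same value for all $a$ that are not odd powers of $a_0$.

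Lemma 5.4 now applies to the compact set of dilates of $w$, and shows that $w$ is self-similar. By Step 1, every resonant number is an odd power of a root of $F_k$. In particular, the non-resonant numbers are dense.

*Step 3: all elements of $\Omega$ are self-similar.* If there is no resonance, then the function $\kappa$ of Lemma 5.3 is locally constant on $(0,\infty)$, and hence constant. If there is a resonance, then $\kappa(a)$ can be evaluated on the chain $w$ of Step 2, and is again independent of $a$. In both cases Lemma 5.4 applies with $K=\Omega$.

*Step 4: conclusion.* Let $r_j=t_{j+1}/t_j$. By Lemma 5.1 and Step 3, all limit points of this bounded sequence are roots $q>1$ of $F_k$, and $r_{j+1}-r_j\to0$. As there are finitely many roots, $r_j$ converges to one of them. By the uniqueness in Step 1, $\omega_{t_j}W(t_j\,\cdot)\to w_q$.

For $n>\ell$ we have $u_n=\frac{\sigma\alpha}2(D^k\omega)_{n-k}$, so (6) follows from (4). Since $w_q$ is not a polynomial, $w_q^{(k)}$ does not vanish identically, which gives the last assertion.

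Finally, $w_q''(1)\ne0$. Hence $D^2\omega$ does not vanish near the $j$-th block if $j$ is large. As $\omega$ is constant between the first and the last knot of the block, their distance is at most one. □

**Corollary 5.6.** *Consider the denoising of finitely supported data on $\mathbb Z$, with any $\alpha>0$. For $k=1$ and $k=2$, the minimiser is finitely supported. For $k=3$, every infinite sequence of blocks satisfies*

$$\frac{t_{j+1}}{t_j}\to\frac{1+\sqrt3+\sqrt{2\sqrt3}}2 .$$

*Proof.* Lemma 3.2 also holds for $k=1$, and gives $\mu_n=\omega_{n-1}-2\omega_n+\omega_{n+1}$ for $n>\ell$. At a knot this would imply $\omega_n\mu_n\le0$. Thus there are no knots beyond $\ell$.

For $k=2$ we have

$$F_2(q)=\frac{q(q-1)^3}{(1+q^2)(1+q^3)},$$

which has no root $q>1$. By Theorem 5.5, there are only finitely many knots on the right. In both cases, reflection gives the same conclusion on the left.

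For $k=3$ and $z=q+1/q$,

$$F_3(q)=\frac{q-1}{q+1}\cdot\frac{(z-2)^2(z+1)(z^2-2z-2)}{z(z-1)(z^2-2)(z^2-z-1)} .$$

The only root with $z>2$ is $z=1+\sqrt3$, which gives the stated value of $q$. □

## 6 Conclusion

On infinite grids, the sparsity of regularised solutions does not follow from the $\ell^1$-structure of discrete total variation. It holds for the first order isotropic functional on $\mathbb Z^d$, $d\ge2$. For the denoising of finitely supported data on the line, it is guaranteed precisely for the orders one and two. For higher orders, local data can generate an infinite, asymptotically self-similar sequence of knots, which appears on finite grids as logarithmically many sign changes. We have not determined which roots of $F_k$ occur for $k\ge4$, and higher orders in several dimensions remain open.
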